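# The exact minimax rate of reward-free exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that explores before it knows its task must collect data that serve every task. For episodic Markov decision processes with $S$ states, $A$ actions and horizon $H$, the number of episodes this takes was known only up to logarithmic factors. We determine it up to a universal constant. For accuracy $\epsilon<1$ and error probability $\delta\le 1/16$, under a standard condition on the horizon, the minimax sample complexity of *reward-free exploration* is
$$\Theta\Big(\frac{H^3SA}{\epsilon^2}\Big(S+\log\frac{HSA}{\delta}\Big)\Big).$$
For stationary transitions it is $\Theta\big(H^2SA(S+\log(SA/\delta))/\epsilon^2\big)$. The algorithm explores with $1/n$ bonuses, finds the time at which its exploration was most efficient, and replays the policies used up to that time. We also apply this scheme to *reward-agnostic exploration*, where finitely many unknown rewards matter. There it removes the burn-in term of order $H^4S^2A/\epsilon$ from the best known bound, for all $\epsilon\le1$.

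## 1 Introduction

In pure exploration, a reinforcement learning agent is judged by the policies it finally recommends and by the number of episodes it used to find them. We study two such problems in an episodic Markov decision process (MDP). In both, the agent explores without seeing any reward. They differ in how many reward functions it must handle afterwards.

**Reward-free exploration.** In reward-free exploration (RFE), the data must yield an $\epsilon$-optimal policy for all reward functions simultaneously, with probability at least $1-\delta$. Jin et al. (2020) introduced the problem and gave a bound with leading term $\tilde O(H^5S^2A/\epsilon^2)$, where $\tilde O$ hides logarithmic factors. Kaufmann et al. (2021) reduced $H^5$ to $H^4$. Ménard et al. (2021, Theorem 1) then showed that, for $\epsilon\le1$, their algorithm RF-Express stops after
$$O\Big(\frac{H^3SA}{\epsilon^2}\,\beta\,\log^2\frac{2HSA\beta}{\epsilon}\Big)\ \text{episodes},\qquad \beta=S+\log\frac{3HSA}{\delta}. \tag{1}$$
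To our knowledge, (1) is still the best general upper bound. The algorithms of Li et al. (2024) and Ridel and Cohen (2026) reach the same leading polynomial, with logarithmic factors and further lower-order terms. For stationary transitions, Zhang, Du and Ji (2021) obtain $\tilde O(H^2S^2A/\epsilon^2)$.

The known lower bounds for non-stationary transitions are $\Omega(H^3SA\log(1/\delta)/\epsilon^2)$ (Domingues et al., 2021) and $\Omega(H^3S^2A/\epsilon^2)$ (Ridel and Cohen, 2026). They leave open whether the factor $\log^2$ in (1) is needed, and whether the term $\log(HA)$ inside $\beta$ is needed. We show that the first can be removed and the second cannot. The situation is different for a single known reward, where Zamir et al. (2026) recently obtained $O(H^3SA\log(1/\delta)/\epsilon^2)$ for small $\epsilon$ and $\delta\ge e^{-HSA}$.

**Reward-agnostic exploration.** In reward-agnostic exploration (RAE), only $M$ reward functions matter. They are fixed in advance but hidden during exploration. Zhang, Ma and Singla (2020) proved the bound $\tilde O(H^5SA\log(M)/\epsilon^2)$. For polynomially many rewards, Li et al. (2024) reached the leading term $\tilde O(H^3SA/\epsilon^2)$ with a burn-in term $\tilde O(H^6S^4A^4/\epsilon)$. Ridel and Cohen (2026) lowered the burn-in to $\tilde O(H^4S^2A/\epsilon)$, so their bound is near-optimal when $\epsilon\lesssim1/(HS)$. Near-optimal bounds without burn-in were known only when the rewards can be used during exploration (Zhang, Chen, Lee and Du, 2024; Chen and Zhang, 2026).

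**Contributions.**

- *RFE, upper bound.* Our algorithm RF-Replay replaces the factor $\log^2$ in (1) by a universal constant. With stationary transitions it saves a further factor $H$ (Theorem 1).
- *RFE, lower bound.* Both rates are optimal up to a universal constant, jointly in $S,A,H,\epsilon$ and $\delta$ (Theorem 2).
- *RAE.* For every $\epsilon\le1$, the variant RA-Replay uses $O(\kappa H^3SA\log(2HSAM/\delta)/\epsilon^2)$ episodes, where $\kappa=1+\log H/\log(2/\epsilon)$ (Theorem 3). At constant $\epsilon$, this improves the best earlier bound by a factor $\min(S,H^2)$, up to logarithms.

**Remark 1 (what is settled and what is not).** The lower bounds assume $S\ge5$, $A\ge2$, $\epsilon<1$, $\delta\le1/16$ and $H\ge\max(64,4\log_2S)$. Earlier lower bounds also require $H$ to be at least logarithmic in $S$. For RAE with $M\ge HSA$, our bounds match up to $\kappa$. This factor is at most $1+\log_2H$, and it is bounded when $\epsilon\le H^{-c}$ for a fixed $c>0$. We do not settle RAE for $1<\epsilon\le H$.

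| Setting | Source | Upper bound | Lower bound |
|---|---|---|---|
| RFE | earlier work | $\frac{H^3SA}{\epsilon^2}(S+\log\frac{HSA}\delta)\log^2(\cdot)$ | $\frac{H^3SA}{\epsilon^2}(S+\log\frac1\delta)$ |
| RFE | **this work** | $\frac{H^3SA}{\epsilon^2}(S+\log\frac{HSA}\delta)$ | the same |
| RFE, stationary | earlier work, fixed $\delta$ | $\frac{H^2S^2A}{\epsilon^2}\,\mathrm{polylog}$ | $\frac{H^2S^2A}{\epsilon^2}$ |
| RFE, stationary | **this work** | $\frac{H^2SA}{\epsilon^2}(S+\log\frac{SA}\delta)$ | the same |
| RAE | earlier work | $(\frac{H^3SA}{\epsilon^2}+\frac{H^4S^2A}{\epsilon})\log^3\frac{HSA}{\epsilon\delta}$ | $\frac{H^3SA}{\epsilon^2}$, up to logarithms |
| RAE | **this work** | $\kappa\,\frac{H^3SA}{\epsilon^2}\log\frac{HSA}{\delta}$ | $\frac{H^3SA}{\epsilon^2}\log\frac{HSA}{\delta}$ |

*Table 1: Number of episodes, with constants omitted. The RAE rows take $HSA\le M\le\mathrm{poly}(HSA)$.*

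## 2 Setting

An episodic MDP has $S$ states, $A$ actions, horizon $H$ and a fixed initial state $s_1$. A reward function $r$ assigns a value $r_h(s,a)\in[0,1]$ to each step, state and action. The letters $C$ and $c_0$ denote positive universal constants, and $C$ may change from line to line.

**Rows.** We call each unknown next-state distribution a *row*, and write $x_h(s,a)$ for the row used by action $a$ in state $s$ at step $h$. Let $d$ be the number of rows.

- In the *non-stationary* case, $x_h(s,a)=(h,s,a)$ and $d=HSA$.
- In the *stationary* case, $x_h(s,a)=(s,a)$ and $d=SA$.

Rewards may depend on $h$ in both cases. Row $x$ has distribution $p_x$. For a function $f$ of the next state, $p_xf$ and $\mathrm{Var}_x(f)$ are its mean and variance under $p_x$.

**Policy and value functions.** A policy $\pi$ chooses an action $\pi_h(s)$ for each step and state. Its value is given by $V^\pi_{H+1}=0$ and
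$$V_h^\pi(s)=r_h(s,\pi_h(s))+p_xV_{h+1}^\pi,\qquad x=x_h(s,\pi_h(s)).$$
The optimal value $V^\star_h$ is attained by a policy $\pi^\star$. We write $V^\pi_h(s;r)$ when the reward needs to be shown. Given an estimate $\hat p$ of the rows, backward induction in $(\hat p,r)$ yields an optimal value $\hat V_h^\star$ and a greedy policy, which we call the *plug-in policy*.

**Learning problem.** In episode $t$ the agent observes $s^t_1,a^t_1,\dots,s^t_H,a^t_H,s^t_{H+1}$ and no rewards. We write $x_h^t=x_h(s_h^t,a_h^t)$. The agent stops after $\tau$ episodes. From its data it then computes a policy $\hat\pi_r$ for any given $r$. Our algorithms output an estimate $\hat p$ and use the plug-in policy, as in Ménard et al. (2021). Our lower bounds allow any rule $r\mapsto\hat\pi_r$ and any stopping time.

## 3 Reward-free exploration

**Definition 1 (PAC algorithm for RFE).** An algorithm is $(\epsilon,\delta)$-PAC for a set $\mathcal R$ of reward functions if, in every MDP,
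$$\mathbb P\big(\forall r\in\mathcal R:\ V_1^\star(s_1;r)-V_1^{\hat\pi_r}(s_1;r)\le\epsilon\big)\ge1-\delta .$$
It is $(\epsilon,\delta)$-PAC for RFE if this holds for the set of all reward functions.

### 3.1 RF-Replay

We first identify the quantity that exploration should make small. We then define an index that tracks it, and state the algorithm.

**Clipped cost.** Give each row a cost $c(x)\in[0,\infty]$. Let $U^\pi_{H+1}=0$ and, with $x=x_h(s,\pi_h(s))$,
$$U_h^\pi(s;c)=\min\{1,\ c(x)+p_xU_{h+1}^\pi(\cdot\,;c)\},\qquad U(c)=\max_\pi U_1^\pi(s_1;c).$$

**Lemma 1.** *Let $0<\gamma\le1/8$. Fix an estimate $\hat p$ and a reward $r$, and set $g_h=\hat V_h^\star/H$. Suppose that for all $h,s,a$, with $x=x_h(s,a)$,*
$$|(\hat p_x-p_x)g_{h+1}|\le\gamma\,\mathrm{Var}_x(g_{h+1})+c(x). \tag{2}$$
*Then the plug-in policy $\hat\pi$ satisfies $V_1^\star(s_1)-V_1^{\hat\pi}(s_1)\le H(4U(c)+2\gamma)$.*

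If row $x$ is estimated from $\nu(x)$ samples, then (2) holds with $c=B/\nu$ for a suitable threshold $B$, where $B/0=\infty$. The goal of exploration is therefore to reach $U(B/\nu)\le\gamma$.

**Parameters.** The inputs are $\delta\in(0,1)$, $\gamma\in(0,1/8]$, $B\ge1$ and an integer $K\in[2,1/\gamma]$. Define
$$\xi=\frac{480}{\gamma\log K},\qquad J=\lceil2\xi\log(4\xi HK)\rceil,\qquad \ell=\log(1+HJK),$$
$$T_0=d\Lambda J,\qquad T=KT_0,\qquad u=\log(8dHT/\delta).$$
Here $\Lambda$ is the smallest positive integer with $\Lambda\ge32(S+u)$. It exists because $u$ is logarithmic in $\Lambda$.

**Index.** The first $T$ episodes form the *search phase*. Let $n^t(x)$ be the number of transitions *recorded* from row $x$ in the first $t$ episodes. Let $\hat p_x^{\,t}$ be their empirical distribution, taken uniform if there are none. The bonus is
$$b^t(x)=\min\{1,\Lambda/n^t(x)\}.$$
Episode $t+1$ records the first $\lceil1/b^t(x)\rceil$ transitions from each row $x$ and discards any others. In the non-stationary case nothing is discarded.

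Let $W_{H+1}^t=0$ and
$$W_h^t(s,a)=\min\{1,\ b^t(x)+\hat p_x^{\,t}W_{h+1}^t\},\qquad W_h^t(s)=\max_aW_h^t(s,a), \tag{3}$$
where $x=x_h(s,a)$. Put $w^t=W_1^t(s_1)$. This is the index of RF-Express, rescaled, with a different threshold and without its factor $1+1/H$. Episode $t+1$ follows a policy $\pi^{t+1}$ that is greedy for $W^t$.

**Lemma 2.** *With probability at least $1-\delta/4$,*
$$U(b^t)\le4w^t\ \text{ for all }t<T,\qquad\text{and}\qquad\sum_{t=0}^{T-1}w^t\le120\,d\Lambda\ell. \tag{4}$$

The algorithm is as follows.

> **search rule:** for $t=0,\dots,T-1$, play $\pi_h^{t+1}(s)\in\arg\max_aW_h^t(s,a)$.
>
> **selection rule:** choose $t_\star\in\arg\min_{T_0\le t<T}\ t\,w^t$, and set $\rho=BT_0/(\Lambda t_\star)$.
>
> **replay and stopping rule:** play each of $\pi^1,\dots,\pi^{t_\star}$ another $m=\lceil8\rho\rceil$ times, then stop.
>
> **prediction rule:** set $\nu(x)=\lceil\rho\,n^{t_\star}(x)\rceil$ if $n^{t_\star}(x)>\Lambda$, and $\nu(x)=0$ otherwise. Output the empirical distribution $\hat p_x$ of the first $\nu(x)$ transitions from $x$ in the replay. If $\nu(x)=0$, or if there are too few such transitions, let $\hat p_x$ be uniform.

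Drawing fresh data from earlier exploration policies is a known device (Jin et al., 2020; Li et al., 2024; Ridel and Cohen, 2026). Our version, with sample sizes fixed in advance, is close to the sealed replay of Chen and Zhang (2026). The new ingredient is the selection rule.

**Proposition 1.** *Run these rules with any integer $\Lambda\ge32u$ and any nonnegative index, computed from past episodes, that satisfies (4) with probability at least $1-\delta/4$. Then, with probability at least $1-\delta/2$, we have $U(B/\nu)\le\gamma$ and the replay visits every row $x$ at least $\nu(x)$ times. Moreover, it always holds that*
$$\tau\le C\,\frac{\log(H/\gamma)}{\log K}\cdot\frac d\gamma\,(B+K\Lambda). \tag{5}$$

This gives the main result, proved in Appendix B.

**Theorem 1.** *Let $\delta\in(0,1)$ and $\epsilon\in(0,\sqrt H\,]$. RF-Replay with*
$$\gamma=\frac{\epsilon}{8H},\qquad K=\lceil\gamma^{-1/2}\rceil,\qquad B=\frac{2(S+\log(2d/\delta))}{\gamma}$$
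*is $(\epsilon,\delta)$-PAC for RFE, and it always stops after*
$$\tau\le C\,\frac{H^2d}{\epsilon^2}\Big(S+\log\frac d\delta\Big)$$
*episodes. Here $d=HSA$ for non-stationary transitions and $d=SA$ for stationary ones.*

The matching lower bound is proved in Appendix D.

**Theorem 2.** *Let $S\ge5$, $A\ge2$, $H\ge\max(64,4\log_2S)$, $\epsilon\in(0,1)$ and $\delta\in(0,1/16]$. In both the non-stationary and the stationary case, every $(\epsilon,\delta)$-PAC algorithm for RFE satisfies, in some MDP,*
$$\mathbb E[\tau]\ge c_0\,\frac{H^2d}{\epsilon^2}\Big(S+\log\frac d\delta\Big).$$

**Why is $\log d$ necessary?** When $\epsilon<1$, a unit reward on one action forces the agent to compare that action with a reference of known value. Any action can be singled out in this way. The agent must therefore answer about $d$ independent questions, all correctly.

### 3.2 Proof sketch

One logarithm in (1) comes from summing the bonuses $1/n$. It is the factor $\ell$ in (4). Averaging (4) over time only shows that some $w^t$ is $O(d\Lambda\ell/T)$. But the sum of $1/t$ over $[T_0,KT_0)$ is also logarithmic, so (4) gives
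$$t_\star w^{t_\star}\le120\,d\Lambda\,\frac{\ell}{\log K}.$$
For $K\approx\gamma^{-1/2}$, the last ratio is bounded. The first $t_\star$ policies thus explore with no logarithmic loss. We do not control where $t_\star$ falls, but replaying these policies multiplies their counts by whatever factor we need.

The other logarithm comes from confidence bounds that hold at all sample sizes. We need such bounds only in the search phase, whose length is of order $\gamma^{-3/2}$, against $\gamma^{-2}$ for the replay. In the replay the sample sizes are fixed in advance, and the deviation inequality of Agrawal (2020) applies with no factor $\log n$.

Lemmas 1 and 2 both use the Bernstein inequality in the form
$$|(\hat p-p)f|\le\eta\,\mathrm{Var}_p(f)+\mathrm{KL}(\hat p,p)/\eta.$$
We run the backward induction on a quadratic function of the quantity of interest, whose curvature cancels the variance term. A related cancellation appears in the quasi-optimism analysis of Lee and Oh (2025).

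## 4 Reward-agnostic exploration

In this section the transitions are non-stationary, so $d=HSA$.

**Definition 2 (PAC algorithm for RAE).** An algorithm is $(\epsilon,\delta)$-PAC for RAE with $M$ rewards if it is $(\epsilon,\delta)$-PAC for every fixed set of at most $M$ reward functions. It is given $M$ but not the set.

### 4.1 RA-Replay

With $M$ rewards, the term $S$ in the threshold $B$ can be replaced by $\log M$. The obstacle is the search phase, because our analysis of (3) needs $\Lambda\gtrsim S$. We therefore use a model-free index. It combines Q-learning without rewards (Zhang, Ma and Singla, 2020), the geometric blocks of Zhang, Zhou and Ji (2020), which build on Jin et al. (2018), and the $1/n$ bonus of Ménard et al. (2021).

Let $\Lambda$ now be the smallest positive integer with $\Lambda\ge32Hu$. Split the successive visits to each row into blocks of lengths
$$L_1=H,\qquad L_{j+1}=\lceil(1+1/H)L_j\rceil,$$
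and put $N_j=L_1+\dots+L_j$. A visit to $x=(h,s,a)$ in episode $i$ produces the *target* $W_{h+1}^{i-1}(s_{h+1}^i)$. Let $\bar Y_j(x)$ be the average target over block $j$. Set $W^t_{H+1}=0$ and
$$W_h^t(s,a)=\min\Big\{1,\ \min_{j:\,N_j\le n^t(x)}\Big(\frac{\Lambda}{N_j}+\bar Y_j(x)\Big)\Big\},\qquad W_h^t(s)=\max_aW_h^t(s,a), \tag{6}$$
where an empty minimum is $+\infty$. As before, $w^t=W^t_1(s_1)$ and $\pi^{t+1}$ is greedy for $W^t$.

**Lemma 3.** *The index (6) satisfies (4) with probability at least $1-\delta/4$.*

RA-Replay consists of the four rules of Section 3.1 with this index and this $\Lambda$. The next theorem is proved in Appendix C.

**Theorem 3.** *Let $\delta\in(0,1)$, $\epsilon\in(0,1]$ and $M\ge1$. RA-Replay with $\gamma=\epsilon/(8H)$, $K=\lceil2/\sqrt\epsilon\,\rceil$ and $B=\log(4dM/\delta)/\gamma$ is $(\epsilon,\delta)$-PAC for RAE with $M$ rewards. It always stops after*
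$$\tau\le C\kappa\,\frac{H^3SA}{\epsilon^2}\log\frac{2HSAM}{\delta}\quad\text{episodes},\qquad\kappa=1+\frac{\log H}{\log(2/\epsilon)}.$$

**Theorem 4.** *Under the assumptions of Theorem 2, let $M\ge HSA$. There is a set of at most $M$ rewards such that every algorithm that is $(\epsilon,\delta)$-PAC for this set satisfies, in some MDP,*
$$\mathbb E[\tau]\ge c_0\,\frac{H^3SA}{\epsilon^2}\min\Big\{\log\frac M\delta,\ S+\log\frac{HSA}\delta\Big\}.$$

The better of Theorems 1 and 3 matches this bound up to $C\kappa$.

**Why does the factor $S$ disappear?** The index (3) evaluates old samples with the current function $W^t_{h+1}$. That function depends on those samples, so the analysis asks for accuracy over all functions. The index (6) evaluates each sample once, with a function chosen before the sample was drawn. Since (6) only decreases with time, old targets remain optimistic. The price is a factor $H$ in $\Lambda$. For $\epsilon\le1$ this is harmless in (5), because $B$ is already at least of order $H/\epsilon$.

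# Appendix

## A Concentration inequalities

### A.1 Categorical distributions

**Lemma 4.** *Let $\hat p$ be the empirical distribution of $n$ independent samples from a distribution $p$ on $S$ points. For every $z>0$,*
$$\mathbb P\big(n\,\mathrm{KL}(\hat p,p)>2(S+z)\big)\le e^{-z}.$$

*Proof.* Agrawal (2020, Theorem I.3) proves that $\mathbb E\,e^{\lambda n\mathrm{KL}(\hat p,p)}\le(1-\lambda)^{-(S-1)}$ for $0\le\lambda<1$. Take $\lambda=1/2$ and apply Markov's inequality. ∎

### A.2 Bounded adapted sequences

**Lemma 5.** *Let $Y_i\in[0,1]$ be adapted to a filtration, with conditional means $\mu_i$ and conditional variances $v_i$. Fix $z>0$, $\eta\in(0,1]$ and a sign $\pm$. Each of the following holds for all $n$ simultaneously with probability at least $1-e^{-z}$, the sums running over $i\le n$:*

- *(a) $\sum Y_i\le2\sum\mu_i+z$;*
- *(b) $\sum Y_i\ge\frac12\sum\mu_i-z$;*
- *(c) $\pm\sum(Y_i-\mu_i)\le\eta\sum v_i+z/\eta$.*

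*Proof.* On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. For $y\le1$ we have $e^y\le1+y+y^2$. Hence the exponentials of $\sum(Y_i-2\mu_i)$, $\sum(\mu_i/2-Y_i)$ and $\sum(\pm\eta(Y_i-\mu_i)-\eta^2v_i)$ are nonnegative supermartingales started at 1. Apply Ville's maximal inequality. ∎

## B Proofs of reward-free exploration results

Lemmas 7 to 10, used below, are in Appendix E.

### B.1 Proof of Lemma 1

**Step 1: A recursion for the error.** We treat two cases together. In the first, $\pi=\hat\pi$ and $D_h=g_h-f_h$. In the second, $\pi=\pi^\star$ and $D_h=f_h-g_h$. In both, $f_h=V_h^\pi/H$, so $D_h$ takes values in $[-1,1]$.

Let $a=\pi_h(s)$ and $x=x_h(s,a)$. We have $g_h(s)\ge r_h(s,a)/H+\hat p_xg_{h+1}$, with equality in the first case. In both cases it follows that
$$D_h(s)\le p_xD_{h+1}+|(\hat p_x-p_x)g_{h+1}|.$$
Using (2) and $\mathrm{Var}_x(g_{h+1})\le2\mathrm{Var}_x(f_{h+1})+2\mathrm{Var}_x(D_{h+1})$, we get
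$$D_h(s)\le p_xD_{h+1}+2\gamma\mathrm{Var}_x(D_{h+1})+2\gamma\mathrm{Var}_x(f_{h+1})+c(x).$$

**Step 2: Absorbing the variance of the error.** On $[-1,1]$, the function $\chi(y)=y+y^2/2$ is nondecreasing, 2-Lipschitz, and satisfies $y\le\chi(y)\le3/2$. Also $p_x\chi(D)=\chi(p_xD)+\mathrm{Var}_x(D)/2$. Since $4\gamma\le1/2$,
$$\chi(D_h(s))\le p_x\chi(D_{h+1})+4\gamma\mathrm{Var}_x(f_{h+1})+2c(x). \tag{7}$$
Define $\Sigma_{H+1}=0$ and $\Sigma_h(s)=\mathrm{Var}_x(f_{h+1})+p_x\Sigma_{h+1}$. Backward induction gives
$$\chi(D_h(s))\le2U_h^\pi(s;c)+4\gamma\Sigma_h(s).$$
Indeed, if $U^\pi_h(s;c)=1$, this follows from $\chi\le3/2$. Otherwise $U_h^\pi(s;c)=c(x)+p_xU^\pi_{h+1}$, and it follows from (7).

**Step 3: Law of total variance.** Along a trajectory of $\pi$, the martingale differences $f_{h+1}(s_{h+1})-p_{x_h}f_{h+1}$ sum to $H^{-1}\sum_hr_h(s_h,a_h)-f_1(s_1)$. So $\Sigma_1(s_1)$ is the variance of a random variable in $[0,1]$, and is at most $1/4$. Thus $D_1(s_1)\le2U(c)+\gamma$ in both cases. Adding the two bounds proves the lemma. ∎

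### B.2 Proof of Lemma 2

Whether a transition is recorded is decided before its outcome is seen. The recorded successors of row $x$ can therefore be realized as the first terms of an i.i.d. sequence with law $p_x$. Apply Lemma 4 with $z=u$ to each row and each sample size up to $HT$. Since $\Lambda\ge32(S+u)$, with probability at least $1-\delta/8$,
$$\mathrm{KL}(\hat p_x^{\,t},p_x)\le b^t(x)/16\quad\text{whenever }b^t(x)<1. \tag{8}$$
Assume (8). In Steps 1 and 2 we fix $t$ and omit it from $W$, $\hat p$ and $b$.

**Step 1: The index is optimistic.** Let $\psi(y)=4y-y^2$. On $[0,1]$ its derivative lies in $[2,4]$, and
$$p_x\psi(f)=\psi(p_xf)-\mathrm{Var}_x(f). \tag{9}$$
We claim that, with $x=x_h(s,a)$,
$$\psi(W_h(s,a))\ge\min\{1,\ b(x)+p_x\psi(W_{h+1})\}. \tag{10}$$
This is clear if $W_h(s,a)=1$. Otherwise $b(x)<1$ and $W_h(s,a)=b(x)+\hat p_xW_{h+1}$. By Lemma 9 with $\eta=1/4$, followed by (8) and (9),
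$$\begin{aligned}\psi(W_h(s,a))&\ge2b(x)+\psi(\hat p_xW_{h+1})\\&\ge2b(x)+\psi(p_xW_{h+1})-\mathrm{Var}_x(W_{h+1})-16\,\mathrm{KL}(\hat p_x,p_x)\\&\ge b(x)+p_x\psi(W_{h+1}).\end{aligned}$$
By (10) and backward induction, $U_h^\pi(s;b)\le\psi(W_h(s))$ for every policy $\pi$. Since $\psi(y)\le4y$, we obtain $U(b^t)\le4w^t$.

**Step 2: The greedy policy realizes the index.** Let $\phi(y)=(y+y^2)/2$. On $[0,1]$ it is increasing, $\frac32$-Lipschitz, and satisfies $y/2\le\phi(y)\le1$. Also $p_x\phi(f)=\phi(p_xf)+\mathrm{Var}_x(f)/2$.

Let $\pi=\pi^{t+1}$ and $x=x_h(s,\pi_h(s))$. If $b(x)<1$, then Lemma 9 with $\eta=1/3$ and (8) give
$$\begin{aligned}\phi(W_h(s))&\le\tfrac32b(x)+\phi(\hat p_xW_{h+1})\\&\le\tfrac32b(x)+p_x\phi(W_{h+1})+\tfrac92\mathrm{KL}(\hat p_x,p_x)\\&\le2b(x)+p_x\phi(W_{h+1}).\end{aligned}$$
The resulting inequality is trivial if $b(x)=1$. Since $\phi\le1$, induction gives $\phi(W_h(s))\le U_h^\pi(s;2b)$. By Lemma 7,
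$$w^t\le2U_1^\pi(s_1;2b^t)\le4U_1^\pi(s_1;b^t)\le8\,\mathbb E_t[Z^t],\qquad Z^t=\min\Big\{1,\sum_hb^t(x_h^{t+1})\Big\}.$$
Here $\mathbb E_t$ conditions on the first $t$ episodes.

**Step 3: Summing over $t$.** We have $Z^t\le\sum_x(n^{t+1}(x)-n^t(x))\,b^t(x)$. This is clear if episode $t+1$ discards nothing. If it discards a transition from $x$, the term for $x$ is already at least 1. Lemma 8 then gives $\sum_{t<T}Z^t\le4d\Lambda\ell$.

By Lemma 5(b), outside a further event of probability at most $e^{-u}\le\delta/8$,
$$\sum_{t<T}w^t\le16\sum_{t<T}Z^t+16u\le65\,d\Lambda\ell,$$
where we used $\ell\ge1$ and $\Lambda\ge32u$. ∎

### B.3 Proof of Proposition 1

**Step 1: The selected time.** Assume (4). Since $\sum_{t=T_0}^{T-1}1/t\ge\log K$, the choice of $t_\star$ gives
$$t_\star w^{t_\star}\log K\le\sum_{t=T_0}^{T-1}\frac{t\,w^t}{t}\le120\,d\Lambda\ell.$$
Put $\lambda=t_\star/T_0\ge1$. If $n^{t_\star}(x)>\Lambda$, then
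$$\frac B{\nu(x)}\le \frac B{\rho\, n^{t_\star}(x)}=\lambda b^{t_\star}(x).$$
Otherwise $\lambda b^{t_\star}(x)\ge1$. So $\min(1,B/\nu)\le\lambda b^{t_\star}$ on every row. By Lemma 7(a) and Lemma 10,
$$U(B/\nu)\le\lambda U(b^{t_\star})\le\frac{4t_\star w^{t_\star}}{d\Lambda J}\le\frac{480\,\ell}{J\log K}\le\gamma.$$

**Step 2: The replay provides the samples.** Let $k_i(x)$ be the number of visits to $x$ in search episode $i$. For $q\in\{1,\dots,H\}$, let $\mu_i(x,q)=\mathbb E_{i-1}\min(k_i(x),q)$. This mean depends on the past only through $\pi^i$. By Lemma 5(a), with probability at least $1-dHe^{-u}\ge1-\delta/8$,
$$\sum_{i\le t}\min(k_i(x),q)\le2\sum_{i\le t}\mu_i(x,q)+qu\quad\text{for all }x,\ q\text{ and }t\le T. \tag{11}$$

Condition on a search phase that satisfies (11). Fix a row with $n=n^{t_\star}(x)>\Lambda$, and take $q=\min(H,\lceil n/\Lambda\rceil)$. Then $qu\le2nu/\Lambda\le n/16$. Each episode $i\le t_\star$ recorded at most $\min(k_i(x),q)$ transitions from $x$. So (11) implies
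$$\mu:=\sum_{i\le t_\star}\mu_i(x,q)\ge\frac{15n}{32}.$$
Now apply Lemma 5(b) to the visit counts of the replay episodes, truncated at $q$ and divided by $q$. With probability at least $1-e^{-u}$, the number of visits to $x$ in the replay is at least
$$\frac{m\mu}2-qu\ge\frac{11\,mn}{64}\ge\frac{mn}{8}\ge\rho n.$$
Being an integer, it is at least $\nu(x)$. A union bound over rows costs $de^{-u}\le\delta/8$. The total failure probability is at most $\delta/4+\delta/8+\delta/8=\delta/2$.

**Step 3: Upper bound on $\tau$.** We have
$$\tau=T+mt_\star\le2T+8\rho t_\star=dJ(2K\Lambda+8B).$$
The bound on $J$ in Lemma 10 gives (5). ∎

### B.4 Proof of Theorem 1

**Step 1: Correctness.** Condition on the search phase, which fixes $\nu$. Generate the replay from mutually independent i.i.d. sequences, one per row, the $i$-th visit to a row reading the $i$-th term. Let $\tilde p_x$ be the empirical distribution of the first $\nu(x)$ terms, taken uniform if $\nu(x)=0$. On the event of Proposition 1, $\hat p=\tilde p$.

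By Lemma 4 with $z=\log(2d/\delta)$, with probability at least $1-\delta/2$ we have $\mathrm{KL}(\tilde p_x,p_x)\le\gamma B/\nu(x)$ for all $x$. Lemma 9 with $\eta=\gamma$ then gives
$$|(\tilde p_x-p_x)f|\le\gamma\mathrm{Var}_x(f)+B/\nu(x)\quad\text{for all }x\text{ and all }f\text{ with values in }[0,1].$$
With probability at least $1-\delta$, therefore, (2) holds for every reward with $c=B/\nu$, and $U(c)\le\gamma$. By Lemma 1, every plug-in policy is suboptimal by at most $6\gamma H\le\epsilon$.

**Step 2: Upper bound on $\tau$.** Since $\epsilon\le\sqrt H$, we have $\gamma\le1/8$ and $H\le\gamma^{-2}$. Hence $2\le K\le1/\gamma$ and $\log(H/\gamma)/\log K\le6$. By Lemma 10 and $\log(1/\gamma)\le2\gamma^{-1/2}$,
$$K\Lambda\le C\gamma^{-1/2}\Big(S+\log\frac d\delta+\log\frac1\gamma\Big)\le CB.$$
So (5) gives $\tau\le CdB/\gamma$, which is the stated bound. ∎

## C Proofs of reward-agnostic exploration results

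### C.1 Proof of Lemma 3

Since $L_j\ge H$, we have $(1+1/H)L_j\le L_{j+1}\le(1+2/H)L_j$. It follows that
$$N_j\le(H+1)L_j\le2HL_j\qquad\text{and}\qquad N_{j+1}\le4N_j. \tag{12}$$
By (6), $W_h^t$ takes values in $[0,1]$ and is nonincreasing in $t$.

**Step 1: The index is optimistic.** Fix a row $x=(h,s,a)$ and a block number $j\le T$. Just before $s_{h+1}^i$ is drawn, the function $W^{i-1}_{h+1}$ is known. It is also known whether episode $i$ contributes to block $j$ of $x$. We may thus apply Lemma 5(c), with $\eta=1/4$ and $z=u$, to the targets multiplied by the indicator of this contribution.

With probability at least $1-dTe^{-u}\ge1-\delta/8$, every completed block then satisfies
$$\operatorname{avg}_i\,p_xW_{h+1}^{i-1}-\bar Y_j(x)\le\frac14\operatorname{avg}_i\mathrm{Var}_x(W_{h+1}^{i-1})+\frac{4u}{L_j},$$
where the averages run over the episodes of the block. Assume this event.

Suppose the block is complete after $t$ episodes. The function $\psi$ of Appendix B.2 is increasing, 4-Lipschitz and concave on $[0,1]$. Therefore
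$$\begin{aligned}\psi(\bar Y_j(x))&\ge\operatorname{avg}_i\big[\psi(p_xW_{h+1}^{i-1})-\mathrm{Var}_x(W_{h+1}^{i-1})\big]-16u/L_j\\&=\operatorname{avg}_i\,p_x\psi(W_{h+1}^{i-1})-16u/L_j\\&\ge p_x\psi(W_{h+1}^t)-\Lambda/N_j.\end{aligned}$$
The equality is (9). The last line uses $W^{i-1}\ge W^t$, (12) and $\Lambda\ge32Hu$.

If $W_h^t(s,a)<1$, it equals $\Lambda/N_j+\bar Y_j(x)$ for some $j$ with $N_j\le n^t(x)$. Since $\psi'\ge2$,
$$\psi(W_h^t(s,a))\ge2\Lambda/N_j+\psi(\bar Y_j(x))\ge b^t(x)+p_x\psi(W_{h+1}^t).$$
So (10) holds, and $U(b^t)\le4w^t$ follows as in Appendix B.2.

**Step 2: Summing over $t$.** This step is deterministic. Put $R_h=\sum_{t<T}W_h^t(s_h^{t+1})$. Then $R_1=\sum_{t<T}w^t$, $R_{H+1}=0$, and $R_{h+1}$ is the sum of all targets produced at step $h$.

Consider the visit to $x=x_h^{t+1}$. If it lies in the first block, then $n^t(x)<H\le\Lambda$, so $W_h^t(s_h^{t+1})\le1=b^t(x)$. If it lies in block $j+1$, then $N_j\le n^t(x)\le4N_j$. Because the policy is greedy, in this case
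$$W_h^t(s_h^{t+1})\le\min(1,\Lambda/N_j)+\bar Y_j(x)\le4b^t(x)+\bar Y_j(x).$$
Each $\bar Y_j(x)$ is an average of $L_j$ targets, and it is used at most $L_{j+1}\le(1+2/H)L_j$ times. Hence
$$R_h\le4\sum_{t<T}b^t(x_h^{t+1})+(1+2/H)R_{h+1}.$$
All visits are recorded in the non-stationary case. Unrolling the recursion and applying Lemma 8 gives $R_1\le16e^2d\Lambda\ell\le120\,d\Lambda\ell$. ∎

### C.2 Proof of Theorem 3

**Step 1: Correctness.** We have $2\le K\le3/\sqrt\epsilon\le1/\gamma$, so Proposition 1 applies by Lemma 3. Condition on the search phase and define $\tilde p$ as in Appendix B.4.

Fix one of the $M$ rewards, and let $g_h$ be its optimal value under $\tilde p$, divided by $H$. The function $g_{h+1}$ depends only on the sequences of rows at steps after $h$. It is therefore independent of the sequence of any row $x=(h,s,a)$. Apply Lemma 5(c) with both signs, $\eta=\gamma$ and $z=\log(4dM/\delta)$. With probability at least $1-\delta/(2dM)$,
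$$|(\tilde p_x-p_x)g_{h+1}|\le\gamma\mathrm{Var}_x(g_{h+1})+B/\nu(x).$$
Take a union bound over rows and rewards, and intersect with the event of Proposition 1. By Lemma 1, with probability at least $1-\delta$, all $M$ plug-in policies are $\epsilon$-optimal.

**Step 2: Upper bound on $\tau$.** We have $\log K\ge\frac12\log(2/\epsilon)$ and $\log(H/\gamma)=\log(8H^2/\epsilon)$. So $\log(H/\gamma)/\log K\le C\kappa$. By Lemma 10 and $H\le d$,
$$K\Lambda\le\frac{CH}{\sqrt\epsilon}\Big(\log\frac{2d}\delta+\log\frac1\epsilon\Big)\le\frac{CH}\epsilon\log\frac{2d}\delta\le CB.$$
Now (5) gives $\tau\le C\kappa\,dB/\gamma$, which is the stated bound. ∎

## D Proofs of the lower bounds

### D.1 Identifying all arms of a bandit

The following lemma is a many-valued version of the $I\log I$ cost of reading $I$ noisy bits (compare Feige et al., 1994).

**Lemma 6.** *Consider $Q\ge2$ distributions on a finite set, with pairwise KL divergences at most $\alpha$. Each of $I\ge2$ arms draws from one of them, with unknown label $\theta_i$. Suppose a sequential algorithm outputs $\hat\theta=\theta$ with probability at least $1-\delta$ for every $\theta$, where $\delta\le1/16$. Then, for some $\theta$, its expected number of pulls is at least $\frac{I}{6\alpha}\log\frac{IQ}\delta$.*

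*Proof.* We may assume that the expected number of pulls is finite for every $\theta$. Draw $\theta$ uniformly.

**Step 1: Errors on single arms.** The likelihood of a transcript factorizes over the arms, so the posterior of $\theta$ is a product measure. Let $q_i$ be the posterior probability that $\theta_i=\hat\theta_i$, and let $\Pi=\prod_iq_i$. Then $\mathbb E[1-\Pi]\le\delta$.

The event $E=\{\Pi\ge1/2\}$ depends only on the transcript. Outside $E$ we have $\Pi\le1-\Pi$, so
$$\mathbb P(E,\ \hat\theta_i=\theta_i)\ge\mathbb E[\Pi\mathbf 1_E]\ge1-2\delta\ge1/2.$$
On $E$ we have $\sum_i(1-q_i)\le\log(1/\Pi)\le2(1-\Pi)$. Hence the numbers $e_i=\mathbb P(E,\ \hat\theta_i\ne\theta_i)$ satisfy $\sum_ie_i\le2\delta$.

**Step 2: Change of measure.** Let $\tau_i$ be the number of pulls of arm $i$. Suppose $\theta'$ differs from $\theta$ only at $i$. By Kaufmann et al. (2016, Lemma 1), every event $F$ of the stopped transcript satisfies
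$$\alpha\,\mathbb E_\theta[\tau_i]\ge\mathrm{kl}(\mathbb P_\theta(F),\mathbb P_{\theta'}(F)),$$
where $\mathrm{kl}$ is the binary relative entropy.

Take $F=E\cap\{\hat\theta_i=\theta_i\}$. Average over uniform $\theta$, and over $\theta_i'$ uniform among the other $Q-1$ labels. Then $\theta'$ is uniform, and given $\theta'$ the label $\theta_i$ is uniform among those different from $\theta'_i$. So the average of $\mathbb P_{\theta'}(F)$ is $e_i/(Q-1)$. Joint convexity of $\mathrm{kl}$ and the bound $\mathrm{kl}(y,y')\ge y\log(1/y')-\log2$ give
$$\alpha\,\mathbb E[\tau_i]\ge\frac12\log\frac{Q-1}{4e_i}.$$
Sum over $i$ and use Jensen's inequality:
$$\alpha\sum_i\mathbb E[\tau_i]\ge\frac I2\log\frac{I(Q-1)}{8\delta}\ge\frac I2\log\frac{IQ}{16\delta}\ge\frac I6\log\frac{IQ}\delta.$$
The last step holds because $IQ/\delta\ge64$. ∎

### D.2 Proof of Theorems 2 and 4

The construction combines the waiting state and tree of Domingues et al. (2021) with perturbed uniform transitions of the kind used by Jin et al. (2020).

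**Step 1: A code.** Let $k$ be the largest power of two with $4k+1\le S$. Then $S/8\le k\le S/4$. Let $\mathcal C_0\subset\{-1,1\}^k$ be a maximal set with pairwise inner products at most $k/2$.

By maximality, every sign vector has inner product above $k/2$ with some codeword. By Hoeffding's inequality, each codeword accounts for at most a fraction $e^{-k/8}$ of the sign vectors. So $|\mathcal C_0|\ge e^{k/8}$, and in particular $|\mathcal C_0|\ge2$. Fix a subset $\mathcal C\subseteq\mathcal C_0$ of size $Q\ge2$.

**Step 2: The MDPs.** Put $H_0=\lfloor H/4\rfloor$ in the non-stationary case and $H_0=1$ in the stationary case. We use $4k+1$ states: $s_1$, a complete binary tree with $k$ leaves, and absorbing states $z_0$ and $z_{j,\pm1}$ for $j\le k$. Any other states are absorbing and unreachable.

- In $s_1$, action 1 leads to the root. The other actions stay in $s_1$ at steps $h<H_0$ and lead to $z_0$ at steps $h\ge H_0$.
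- In an inner node of the tree, action 1 leads to the left child and the other actions lead to the right child.
- An *arm* consists of a leaf, an action, and one of the $H_0$ steps at which leaves can be reached. Arm $i$ has a label $\theta_i\in\mathcal C$ and leads to $z_{j,\pm1}$ with probability $(1\pm\Delta\theta_{ij})/(2k)$.

In the stationary case, each arm's distribution is assigned to its leaf and action at all steps, so the MDP is stationary. In the non-stationary case, unreachable rows are fixed arbitrarily. The number of arms is $I=H_0kA\ge2$, and $d/40\le I\le d/4$ in both cases.

Every trajectory spends its last $H'=H-H_0-1-\log_2k$ steps in an absorbing state. The assumption on $H$ gives $H'\ge H/2\ge32$. Set $\Delta=16\epsilon/H'\le1/2$. The KL divergence between any two arm distributions is at most
$$\Delta\log\frac{1+\Delta}{1-\Delta}\le4\Delta^2\le\frac{4096\,\epsilon^2}{H^2}=:\alpha.$$

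**Step 3: The rewards.** For an arm $i$ and a codeword $v\in\mathcal C$, the reward $r^{i,v}$ pays 1 for pulling arm $i$. In each of the last $H'$ steps, it pays 1 in the states $z_{j,v_j}$, and $\frac12+\frac{1+6\epsilon}{H'}\le1$ in $z_0$. It is zero elsewhere.

A policy either goes to $z_0$ or pulls one arm, and which it does is independent of $\theta$. Its value minus $H'/2$ is
$$1+6\epsilon\ \text{ if it goes to }z_0,\qquad\mathbf 1\{i'=i\}+8\epsilon\,\frac{\langle\theta_{i'},v\rangle}k\ \text{ if it pulls arm }i'.$$
If $\theta_i=v$, arm $i$ beats $z_0$ by $2\epsilon$ and beats every other arm by at least $1>\epsilon$. If $\theta_i\ne v$, then $z_0$ beats arm $i$ by at least $2\epsilon$. Thus an $\epsilon$-optimal policy for $r^{i,v}$ pulls arm $i$ if and only if $\theta_i=v$.

**Conclusion.** An algorithm that is $(\epsilon,\delta)$-PAC for these $IQ$ rewards determines $\theta$ with probability at least $1-\delta$. Each episode pulls at most one arm and reveals nothing else about $\theta$. By Lemma 6, for some $\theta$,
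$$\mathbb E[\tau]\ge\frac{H^2d}{C\epsilon^2}\log\frac{IQ}\delta.$$
Since $I/\delta\ge32$ and $d\le40I$, we have $\log(I/\delta)\ge\frac13\log(d/\delta)$.

For Theorem 2, take $\mathcal C=\mathcal C_0$, so that $\log Q\ge S/64$. For Theorem 4, take $Q=\min(|\mathcal C_0|,\lfloor M/I\rfloor)\ge2$. Then $IQ\le M$ and $IQ\ge\min(I|\mathcal C_0|,M/2)$, which gives the stated minimum. ∎

## E Technical lemmas

### E.1 Properties of the clipped cost

**Lemma 7.** *Fix a policy $\pi$.*

- *(a) $U_h^\pi(s;c)$ is nondecreasing in $c$ and is unchanged when $c$ is replaced by $\min(1,c)$. For $\lambda\ge1$, $U_h^\pi(s;\lambda c)\le\lambda U_h^\pi(s;c)$.*
- *(b) For finite $c$, $U_1^\pi(s_1;c)\le2\,\mathbb E^\pi\min\{1,\sum_hc(x_h)\}$, where $x_h$ is the row visited at step $h$.*

*Proof.* Part (a) follows by backward induction, using $\min(1,\lambda y)\le\lambda\min(1,y)$.

For (b), the process $X_h=\sum_{j<h}c(x_j)+U_h^\pi(s_h;c)$ is a submartingale for the filtration generated by the states. Let $\sigma$ be the first $h\le H$ with $\sum_{j\le h}c(x_j)\ge1$, or $H+1$ if there is none. This is a stopping time, because $s_h$ determines $x_h$. If $\sigma\le H$, then $X_\sigma\le2$. Otherwise $X_\sigma=\sum_hc(x_h)<1$. In both cases $X_\sigma\le2\min\{1,\sum_hc(x_h)\}$, and optional stopping gives the claim. ∎

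### E.2 Sum of the bonuses

**Lemma 8.** *It always holds that $\sum_{t<T}\sum_x(n^{t+1}(x)-n^t(x))\,b^t(x)\le4d\Lambda\ell$.*

*Proof.* Fix $t$ and $x$, and write $n=n^t(x)$ and $n'=n^{t+1}(x)$. The recording rule gives $n'-n\le1+n/\Lambda\le\Lambda+n$. Also $b^t(x)\le2\Lambda/(\Lambda+n)$. Since $y\le2\log(1+y)$ on $[0,1]$,
$$(n'-n)\,b^t(x)\le4\Lambda\log\frac{\Lambda+n'}{\Lambda+n}.$$
Summing over $t$ and $x$ gives the bound $4\Lambda\sum_x\log(1+n^T(x)/\Lambda)$. Conclude with Jensen's inequality and $\sum_xn^T(x)\le HT=d\Lambda HJK$. ∎

### E.3 A Bernstein inequality from a KL bound

This is a linear form of an inequality used by Talebi and Maillard (2018) and Ménard et al. (2021).

**Lemma 9.** *For distributions $\hat p$ and $p$, a function $f$ with values in $[0,1]$, and $\eta\in(0,1]$,*
$$|(\hat p-p)f|\le\eta\,\mathrm{Var}_p(f)+\mathrm{KL}(\hat p,p)/\eta.$$

*Proof.* The variational formula for the KL divergence gives $\hat pg\le\mathrm{KL}(\hat p,p)+\log(pe^g)$ for every function $g$. Take $g=\pm\eta(f-pf)$. Since $g\le1$, we have $e^g\le1+g+g^2$, and so $\log(pe^g)\le\eta^2\mathrm{Var}_p(f)$. ∎

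### E.4 Size of the parameters

**Lemma 10.** *We have $480\,\ell\le\gamma J\log K$ and $J\le C\log(H/\gamma)/(\gamma\log K)$. Moreover,*
$$\Lambda\le C\Big(S+\log\frac{dH}{\gamma\delta}\Big)\ \text{ in RF-Replay},\qquad\Lambda\le CH\log\frac{dH}{\gamma\delta}\ \text{ in RA-Replay}.$$

*Proof.* For positive $y,z,\zeta$, we have $\log(\zeta y)\le\log(2z\zeta)+y/(2z)$. Hence
$$y\ge2z\log(2z\zeta)\quad\Longrightarrow\quad y\ge z\log(\zeta y). \tag{13}$$
With $z=\xi$ and $\zeta=2HK$, this gives $J\ge\xi\log(2HKJ)\ge\xi\ell$, which is the first claim. The bound on $J$ follows from $480\le\xi\le700/\gamma$, $K\le1/\gamma$ and $H/\gamma\ge8$.

Next, $u=\log(\zeta_0\Lambda)$ with $\zeta_0=8d^2HJK/\delta$. By the bound on $J$, we have $\log(64H\zeta_0)\le C\log(dH/(\gamma\delta))$. Apply (13) with $(z,\zeta)=(32,e^S\zeta_0)$ for RF-Replay, and with $(z,\zeta)=(32H,\zeta_0)$ for RA-Replay. By the minimality of $\Lambda$, we get respectively
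$$\Lambda\le1+64\big(S+\log(64\zeta_0)\big)\qquad\text{and}\qquad\Lambda\le1+64H\log(64H\zeta_0).$$
These are the stated bounds. ∎
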